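# Stochastic bridges of linear systems: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear time-varying system driven by white noise and controllable on every interval $[t,1]$, $t<1$. Conditioning its state on a terminal value has the same effect, in law, as applying the minimum-energy feedback that steers to that value. We give a short proof of this theorem, which appears in work of Delyon and Hu and of Chen and Georgiou. The proof rests on one cancellation, that of the controllability Gramian against its inverse. The closed-loop equation is never solved, its mean and covariance are never computed, and no change of measure is used. Degenerate noise, arbitrary boundary points and convergence at the terminal time are covered together.

## I. Introduction

A particle moves under random forces and is observed at the beginning and at the end of a time interval. Its motion in between is called a bridge. For a Wiener process $w$ that returns to the origin at time $1$, the bridge has two familiar descriptions: the formula $w(t)-tw(1)$, and the stochastic differential equation (SDE)

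$$d\zeta(t)=-\frac{\zeta(t)}{1-t}\,dt+dw(t).$$

Chen and Georgiou [1, Propositions 1 and 2] showed that the second description extends to linear time-varying systems, provided the controllability Gramian on each $[t,1]$ is invertible. The added drift is the minimum-energy feedback to the terminal state. Their proof checks three differential equations, one each for the variance, the two-time covariance and the mean of the conditioned process.

The shortest earlier proof known to us is that of Delyon and Hu [2, Proposition 3]. They find a fundamental matrix of the closed loop, evaluate its covariance using the derivative of the inverse Gramian, and rearrange the result into a Schur complement. They then match the means by a differential equation and a further matrix identity. Other derivations use transition densities and Doob's $h$-transform [3], [4], Girsanov's theorem [5], or time reversal of diffusions [6].

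We start instead from the conditioned input and subtract the feedback from it. The remainder $\beta$ drives the closed loop along the bridge by construction, so it only has to be recognized as a Wiener process. A one-line identity gives a second expression for $\beta$. The first expression shows that its increments are independent of the terminal state, and the second that they are independent of the past noise. This replaces all the computations listed above.

The process $\beta$ is classical. It occurs in Gaussian enlargement of filtrations and generalized Brownian bridges [7], [8]. With time reversed, it occurs in the backward models of Verghese and Kailath [9] and in the Volterra transforms of [10], [11]. The invariance behind our identity is also known; see Jeulin and Yor [10] for the Brownian bridge and Alili and Wu [12, Section 3] in general. Our contribution is to let this one identity do both jobs, proving that $\beta$ has independent increments and identifying the bridge. No result of those papers is assumed. We use only Wiener integrals, variation of constants and Gaussian conditioning.

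Sections II and III display the cancellation in two examples. Section IV contains the full proof and can be read on its own. Section V applies the same argument to partial or noisy terminal data.

## II. Brownian bridge

### A. Statistics of the Brownian bridge

The process $\bar w(t)=w(t)-tw(1)$ is independent of $w(1)$ and has the law of $w$ conditioned on $w(1)=0$. Conditioning thus adds the constant $-w(1)$ to the white noise.

### B. Optimal control and SDE representation

Along $\bar w$, the minimum-energy feedback to the origin is

$$u(t)=-\frac{\bar w(t)}{1-t}=\frac{w(1)-w(t)}{1-t}-w(1).$$

It contains the same constant, which therefore cancels in the difference

$$d\beta:=d\bar w+\frac{\bar w(t)}{1-t}\,dt=dw-\frac{w(1)-w(t)}{1-t}\,dt .$$

By the first expression, $\beta$ is independent of $w(1)$. By the second, its increments after time $s$ are independent of $w$ on $[0,s]$. Since $w(1)$ and $w|_{[0,s]}$ determine $\beta|_{[0,s]}$, and everything is jointly Gaussian, $\beta$ has independent increments. It differs from $w$ only by a drift, and this makes it a Wiener process, as we verify in Section IV. The definition of $\beta$ is then the SDE for $\bar w$.

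## III. Ornstein–Uhlenbeck bridge

### A. Statistics of the Ornstein–Uhlenbeck bridge

As in [1], take a frictionless particle, $dx=v\,dt$ and $dv=dw$, starting at rest at the origin. Conditioning on $x(1)=v(1)=0$ adds to the noise a function that is affine in time:

$$d\bar x=\bar v\,dt,\qquad d\bar v=dw+\big(c_1(1-t)+c_2\big)\,dt,$$

where $c_1=6v(1)-12x(1)$ and $c_2=6x(1)-4v(1)$.

### B. Optimal control and SDE representation

Since $\bar x(1)=\bar v(1)=0$, the minimum-energy feedback is a weighted average of the future input:

$$u(t)=-\frac{6\bar x(t)}{(1-t)^2}-\frac{4\bar v(t)}{1-t}=\int_t^1\left(\frac{6(1-\tau)}{(1-t)^2}-\frac{2}{1-t}\right)d\bar v(\tau).$$

This weight, integrated against an affine function of $\tau$, returns the value of the function at $t$. Hence $c_1$ and $c_2$ cancel in $d\bar v-u\,dt$, and we are in the situation of Section II. We now carry out the argument in general.

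## IV. The bridge for a time-varying linear system

Let $w$ be a standard Wiener process in $\mathbb R^m$, and consider

$$d\xi(t)=A(t)\xi(t)\,dt+B(t)\,dw(t),\qquad \xi(0)=\xi_0\in\mathbb R^n. \tag{1}$$

The matrices $A$ and $B$ are deterministic, with $A$ integrable and $B$ square-integrable on $[0,1]$. Write $\Phi$ for the state transition matrix of $A$ and a prime for transposition. Set

$$G(t)=\Phi(1,t)B(t),\qquad W(t)=\int_t^1G(\tau)G(\tau)'\,d\tau .$$

We assume that

$$W(t)\text{ is invertible for }0\le t<1. \tag{2}$$

This is controllability on each $[t,1]$. It is implicit in [1], being exactly the condition for the inverse in the feedback (6) below to exist.

### A. Statistics of the bridge

We recall how Gaussian conditioning works. If $z$ and $y$ are jointly Gaussian and $\operatorname{Cov}(y)$ is invertible, then

$$\bar z=z+\operatorname{Cov}(z,y)\operatorname{Cov}(y)^{-1}(y_1-y) \tag{3}$$

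is uncorrelated with $y$, hence independent of it. Since $\bar z=z$ when $y=y_1$, it has the law of $z$ conditioned on $y=y_1$.

Fix $\xi_1\in\mathbb R^n$. Apply (3) to the pair of processes $(w,\xi)$, with $y_1=\xi_1$ and $y=\xi(1)=\Phi(1,0)\xi_0+\int_0^1G\,dw$. Writing $c=W(0)^{-1}(\xi_1-\xi(1))$, we get

$$\bar w(t)=w(t)+\int_0^tG(\tau)'c\,d\tau,\qquad \bar\xi(t)=\xi(t)+\int_0^t\Phi(t,\tau)B(\tau)G(\tau)'c\,d\tau. \tag{4}$$

The pair $(\bar w,\bar\xi)$ is independent of $\xi(1)$, and $\bar\xi$ is the response of the system to the input $\bar w$:

$$d\bar\xi=A\bar\xi\,dt+B\,d\bar w,\qquad \bar\xi(0)=\xi_0,\qquad \bar\xi(1)=\xi_1. \tag{5}$$

A *bridge* of (1) from $\xi_0$ to $\xi_1$ is a process with the law of $\bar\xi$. In particular, it has the conditional mean and covariance by which bridges are defined in [1].

### B. SDE representation

The feedback in [1] is built from the solution of $\dot{\hat P}=A\hat P+\hat PA'-BB'$ with $\hat P(1)=0$, namely $\hat P(t)=\Phi(t,1)W(t)\Phi(t,1)'$. It is

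$$k(t,x)=-B(t)'\hat P(t)^{-1}\big(x-\Phi(t,1)\xi_1\big)=G(t)'W(t)^{-1}\big(\xi_1-\Phi(1,t)x\big), \tag{6}$$

and the closed loop is

$$d\zeta=A\zeta\,dt+B\,k(t,\zeta)\,dt+B\,dw,\qquad \zeta(0)=\xi_0. \tag{7}$$

This equation is linear, with additive noise and with drift coefficients integrable on every $[0,T]$, $T<1$. It therefore has a unique continuous solution on $[0,1)$, whose law is the same whichever Wiener process drives it.

**Proposition 1.** *Assume (2). For all $\xi_0,\xi_1\in\mathbb R^n$, the solution of (7) tends to $\xi_1$ almost surely as $t\to1$. Extended by this limit, it is a bridge of (1) from $\xi_0$ to $\xi_1$.*

*Proof.* For $t<1$ define

$$\beta(t)=\bar w(t)-\int_0^tk(\tau,\bar\xi(\tau))\,d\tau. \tag{8}$$

By (5), $\bar\xi$ solves (7) with $\beta$ in place of $w$. It is also continuous on $[0,1]$ and ends at $\xi_1$. Both assertions therefore follow once $\beta$ is shown to be a standard Wiener process.

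Variation of constants on $[t,1]$ in (5) gives

$$\xi_1-\Phi(1,t)\bar\xi(t)=\int_t^1G\,d\bar w=\int_t^1G\,dw+W(t)c. \tag{9}$$

Multiplication by $G(t)'W(t)^{-1}$ turns the left side into $k(t,\bar\xi(t))$ and the last term into $G(t)'c$, which is the drift of $\bar w$. So $c$ cancels in (8):

$$\beta(t)=w(t)-\int_0^tr(\tau)\,d\tau,\qquad r(t)=G(t)'W(t)^{-1}\int_t^1G\,dw. \tag{10}$$

In particular, $\beta$ is continuous, has zero mean and is jointly Gaussian with $w$.

Let $s<t<1$. By (8), the increment $\beta(t)-\beta(s)$ is a function of $(\bar w,\bar\xi)$, so it is independent of $\xi(1)$. By (10), it involves only increments of $w$ after $s$, so it is independent of $w|_{[0,s]}$. By joint Gaussianity it is independent of the two together. These two determine $\beta|_{[0,s]}$, by (4) and (8). Hence $\beta$ has independent increments.

Finally, cut $[0,t]$ into $N$ equal intervals and let $\Delta$ denote the increment over each. Since $E|r|^2$ is at most a constant times $|G|^2$ on $[0,t]$,

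$$\sum E|\Delta\beta-\Delta w|^2\le\frac tN\int_0^tE|r|^2\,d\tau\longrightarrow0\qquad(N\to\infty).$$

By the Cauchy–Schwarz inequality, $\operatorname{Cov}\beta(t)=\sum\operatorname{Cov}\Delta\beta$ then differs from $\sum\operatorname{Cov}\Delta w=tI$ by a quantity that tends to zero. Thus $\operatorname{Cov}\beta(t)=tI$, and $\beta$ is a standard Wiener process. ∎

The case $\xi_0=\xi_1=0$ gives Proposition 1 of [1], and the general case gives Proposition 2 of [1].

## V. Bridge with partial or noisy terminal data

Suppose that we observe only $y=C\xi(1)+\nu$. Here $C$ is a matrix, and $\nu$ is independent of $w$ and Gaussian, with zero mean and covariance $R\ge0$. Conditioning of this kind is studied, for instance, in [13]. The proof above covers it once we redefine

$$G(t)=C\Phi(1,t)B(t),\qquad W(t)=R+\int_t^1G(\tau)G(\tau)'\,d\tau .$$

We again assume (2), now for this $W$.

### A. Statistics of the bridge

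Fix a value $y_1$ and put $c=W(0)^{-1}(y_1-y)$. Formula (3), applied to $(w,\xi,\nu)$, gives (4) together with $\bar\nu=\nu+Rc$. As before, $(\bar w,\bar\xi)$ is independent of $y$, and $\bar\xi$ is the response to $\bar w$. The terminal condition becomes $C\bar\xi(1)+\bar\nu=y_1$.

### B. SDE representation

**Proposition 2.** *Assume (2) for the matrix $W$ of this section, and let*

$$k(t,x)=G(t)'W(t)^{-1}\big(y_1-C\Phi(1,t)x\big).$$

*Then the solution of (7) extends continuously to $[0,1]$ almost surely, and it has the law of $\xi$ conditioned on $y=y_1$.*

*Proof.* Define $\beta$ by (8). Identity (9) becomes

$$y_1-C\Phi(1,t)\bar\xi(t)=\bar\nu+\int_t^1G\,d\bar w=\nu+\int_t^1G\,dw+W(t)c.$$

So (10) holds with $r(t)=G(t)'W(t)^{-1}\big(\nu+\int_t^1G\,dw\big)$. Since $\nu$ is independent of $w$, the increments of $\beta$ after $s$ are still independent of $w|_{[0,s]}$. The rest of the proof of Proposition 1 applies with $y$ in place of $\xi(1)$. ∎

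## VI. Illustrative examples

For the particle of Section III, suppose that only the final position $x(1)=x_1$ is observed. Then $C=[1\;\;0]$, $R=0$, $G(t)=1-t$ and $W(t)=(1-t)^3/3$. The conditioned motion obeys

$$dx=v\,dt,\qquad dv=\frac{3\big(x_1-x-(1-t)v\big)}{(1-t)^2}\,dt+dw .$$

For a general system, take $C=I$ and $R=F^{-1}$ with $F$ positive definite. Then (2) holds automatically, and $\Phi(t,1)W(t)\Phi(t,1)'$ solves the equation for $\hat P$ with $\hat P(1)=F^{-1}$. The regulator with finite terminal weight $F$, from which (6) is obtained in [1] as a limit, therefore generates a conditioned process too. The condition is a measurement of $\xi(1)$ with error covariance $F^{-1}$.

## VII. Conclusion

Conditioning a linear system on its terminal state adds a term $G(t)'c$ to the noise. Under the controllability assumption (2), the minimum-energy feedback reproduces this term exactly. The difference between the conditioned input and the feedback is therefore both a function of the conditioned process and a function of the future noise. These two descriptions identify it as white noise, and the SDE for the bridge follows.
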